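# On Operational Propositional Dynamic Logic and Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational propositional dynamic logic (OPDL) extends PDL with processes given by a finitely branching operational semantics. It comes with a non-wellfounded sequent calculus that executes processes one transition at a time. We determine what this calculus proves, for modality-free tests and with an infinite branch accepted when one of its threads unfolds boxes infinitely often.

For every such operational semantics, the calculus is sound and cut-free complete for a non-standard reading of the logic: $\langle a\rangle\phi$ means that *infinitely many* $a$-successors satisfy $\phi$, and recursion is a least fixed point. Validity in this sense agrees with Kripke validity when only finitely many processes can be reached between two actions, as in choreographies. The two differ for CCS with silent $\tau$ and prefix-closed traces. There, provable trace inclusion is exactly the image-set-finite forward-backward simulation of Lynch and Vaandrager, and is $\Sigma^1_1$-complete. Provability of arbitrary formulas is complete for the $\Sigma^1_1$-inductive sets, so it cannot be decided even with an oracle for Kripke validity. One additional rule, using derivatives of processes, restores Kripke completeness for CCS.

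## 1 Introduction

Dynamic logic makes programs part of formulas: $[\alpha]\phi$ says that $\phi$ holds after every execution of $\alpha$. In propositional dynamic logic (PDL), programs are regular expressions. Acclavio, Montesi and Peressotti [1] add processes from an arbitrary finitely branching operational semantics. The resulting logic, OPDL, applies directly to CCS and to choreographies. Its sequent calculus extends the non-wellfounded calculus for PDL of [6] with two rules that unfold a process by one transition.

***OPDL and the divergence problem.*** In the instance for CCS, the silent action $\tau$ is read as the empty program. Arbitrarily many transitions may therefore take place within one world of a model. Consider the process
$$A\stackrel{\mathsf{def}}{=}\tau.(A\mid b.\mathbf 0)+a.\mathbf 0 .$$
It can prepare any number of $b$'s before performing $a$, so every Kripke model satisfies
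$$[A]p\Rightarrow[a][b^*]p. \tag{1}$$
A derivation, however, has to cross the modality $a$ after finitely many unfoldings of $A$, before it knows how many $b$'s will be needed. We show that (1) has no proof, even with cuts. The adequacy and trace-equivalence statements of [1] thus need a correction for divergent processes, and a question arises: *which logic, and which relation between processes, does the calculus capture?*

The closest earlier result concerns modal logic with countable conjunctions. Its natural sequent calculus does not derive the Barcan formula $\bigwedge_n\Box\phi_n\Rightarrow\Box\bigwedge_n\phi_n$, and Minari [12] proves it complete for a generalised Kripke semantics. Formula (1) fails for a similar reason. That result does not answer our question: its proofs are wellfounded, and in the models needed here fixed points are not countable conjunctions. Neighbourhood semantics has also been used for non-wellfounded derivations in provability logic [14].

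Validity in PDL with context-free programs is $\Pi^1_1$-complete [8], and so is provability by infinite descent in first-order logic with inductive definitions [9]. Complete non-wellfounded calculi are known for inclusions of context-free languages [5], and a labelled cyclic calculus parameterised by an operational semantics is complete under additional conditions [17]. One might expect provability in OPDL to be $\Pi^1_1$ too. It is strictly harder.

***Main contributions and structure of the paper.*** Section 2 recalls the calculus and fixes two points of interpretation, namely progress and termination (Remark 5).

In Section 3 we prove, for every finitely branching operational semantics, that the calculus is sound and cut-free complete for filter models. Equivalently, it is sound and complete for relational models in which diamonds ask for infinitely many successors (Theorem 16).

In Section 4 we obtain Kripke completeness under a local finiteness condition, which choreographies satisfy (Theorem 17). With one additional rule we obtain it for all of CCS (Theorem 19).

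In Section 5 we study the original calculus over CCS. We identify provable trace inclusion with a simulation preorder of Lynch and Vaandrager [11] (Theorem 21), and show that it is $\Sigma^1_1$-complete (Corollary 23). We then prove that provability is complete for the $\Sigma^1_1$-inductive sets (Theorem 24). This last lower bound uses only Kripke-valid formulas, and also holds for the progress condition as written in [1].

Section 6 lists open questions. Further related work is credited where it is used.

## 2 Preliminary notions on operational propositional dynamic logic

We fix disjoint countable sets of **atoms** $p$, **actions** $a$ and **processes** $P\in\mathbb P$. Formulas and programs are given by
$$\phi::=\top\mid\bot\mid p\mid\overline p\mid\phi\lor\phi\mid\phi\land\phi\mid[\alpha]\phi\mid\langle\alpha\rangle\phi,$$
$$\alpha::=\epsilon\mid\varnothing\mid a\mid t?\mid P\mid\alpha;\alpha\mid\alpha\oplus\alpha\mid\alpha^*,$$
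where $t$ is a modality-free formula, as in [1]. Negation $\overline\phi$ is defined by De Morgan duality, and $\phi\Rightarrow\psi$ is $\overline\phi\lor\psi$. We call $[\alpha]\phi$ a **box** and $\langle\alpha\rangle\phi$ a **diamond**.

**Definition 1.** A **label** $\lambda$ is an action, a test or $\epsilon$. An **operational semantics** $\mathcal O$ assigns to each process $P$ finitely many transitions $P\xrightarrow{\lambda}Q$ with $Q\in\mathbb P\cup\{\epsilon\}$. It is **computable** if their list can be computed from $P$. A **trace** of $P$ is the sequence of labels other than $\epsilon$ on a finite path from $P$ to the terminated program $\epsilon$.

**Example 2.** For CCS we take the usual transitions over a finite set of guarded definitions, and read $\tau$ as $\epsilon$. We add a transition $P\xrightarrow{\epsilon}\epsilon$ for every $P$, so that traces are the usual weak traces. We treat the choreographies of [1] in the same way, reading their guards as tests on atoms.

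The **conjunctive** formulas and their **components** are as follows.

| formula | components |
|---|---|
| $\top$, $[\varnothing]\phi$ | none |
| $\phi\land\psi$ | $\phi$, $\psi$ |
| $[\epsilon]\phi$ | $\phi$ |
| $[t?]\phi$ | $\overline t\lor\phi$ |
| $[\alpha\oplus\beta]\phi$ | $[\alpha]\phi$, $[\beta]\phi$ |
| $[\alpha;\beta]\phi$ | $[\alpha][\beta]\phi$ |
| $[\alpha^*]\phi$ | $\phi$, $[\alpha;\alpha^*]\phi$ |
| $[P]\phi$ | $[\lambda][Q]\phi$ for each $P\xrightarrow{\lambda}Q$ |

Their negations are **disjunctive** and have the negated components. Formulas of either kind are **compound**. The remaining formulas are the literals, $[a]\phi$ and $\langle a\rangle\phi$.

A **sequent** is a finite set of formulas, read disjunctively. Up to weakenings, the rules of [1] are
$$\frac{}{\phi,\overline\phi}\,\mathsf{ax}\qquad \frac{\Gamma}{\Gamma,\phi}\,\mathsf w\qquad \frac{\Delta,\phi}{\langle\alpha\rangle\Delta,[\alpha]\phi}\,\mathsf K_\alpha\qquad \frac{\Gamma,\phi\quad\Gamma,\overline\phi}{\Gamma}\,\mathsf{cut}$$
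together with one rule for each compound formula $\chi$ with components $\chi_1,\dots,\chi_n$:
$$\frac{\Gamma,\chi_1\quad\cdots\quad\Gamma,\chi_n}{\Gamma,\chi}\ (\chi\text{ conjunctive})\qquad\quad\frac{\Gamma,\chi_1,\dots,\chi_n}{\Gamma,\chi}\ (\chi\text{ disjunctive}).$$
The comma is set union. Hence $\chi$ may belong to $\Gamma$, in which case we say that it is **kept**. **Derivations** are possibly infinite trees built from these rules. An **open derivation** may also have unjustified leaves.

**Definition 3.** A **step** leads from a formula in the conclusion of a rule to a formula in a premise, in one of three ways:

1. from a formula of the context $\Gamma$ to itself;
2. from $\chi$ to a displayed component;
3. in $\mathsf K_\alpha$, by removing the outermost modality.

A step of the second or third kind that starts from a box is a **box step**. A **thread** is a sequence of consecutive steps along a branch. It is **progressing** if it has infinitely many box steps. A **proof** is a derivation in which every infinite branch has a progressing thread. We write $\vdash\Gamma$ if $\Gamma$ has a proof.

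**Lemma 4.** *A thread that is infinitely often at a box is only finitely often at a diamond.*

*Proof.* Let $d(\phi)$ be the largest number of maximal blocks of boxes or of diamonds on a path in the syntax tree of $\phi$. No step increases $d$. Since tests are modality-free, the first diamond that a thread meets after $[\alpha]\phi$ is a subformula of $\phi$. Its value of $d$ is smaller than $d([\alpha]\phi)$. ∎

**Remark 5.** The progress condition written in [1] asks for a thread on which some $[\alpha^*]\psi$ is infinitely often active in a $\mathsf K$ rule. We call derivations that meet it **$*$-proofs**. By Lemma 4 they are proofs. The circular derivation given in [1] for recursive CCS processes contains no star, so it needs a more liberal condition, such as Definition 3.

Moreover, [1] does not say when a CCS process reaches $\epsilon$. Example 2 is the choice under which traces are the standard ones. It also validates the law $[P\mid Q]\phi\Rightarrow[P]\phi$ discussed there.

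## 3 Filter models for OPDL

Throughout this section, $\mathcal O$ is an arbitrary operational semantics.

### 3.1 Definitions and Notations for Models

**Definition 6.** A map on the subsets of a set $W$ is **additive** if it preserves finite unions, including the empty one. A **filter model** consists of a nonempty set $W$, a set $\|p\|\subseteq W$ for each atom, and an additive map $\Diamond_a$ for each action. We put
$$\Diamond_\epsilon X=X,\qquad\Diamond_\varnothing X=\varnothing,\qquad\Diamond_{t?}X=\|t\|\cap X,$$
$$\Diamond_{\alpha;\beta}X=\Diamond_\alpha\Diamond_\beta X,\qquad\Diamond_{\alpha\oplus\beta}X=\Diamond_\alpha X\cup\Diamond_\beta X,$$
and let $\Diamond_{\alpha^*}X$ be the least $Y$ with $Y\supseteq X\cup\Diamond_\alpha Y$. A family $(Y_P)_{P\in\mathbb P}$ is a **solution for $X$** if, with $Y_\epsilon=X$,
$$Y_P\supseteq\Diamond_\lambda Y_Q\quad\text{whenever }P\xrightarrow{\lambda}Q .$$
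The family $(\Diamond_PX)_P$ is the least solution. Finally, $\|\langle\alpha\rangle\phi\|=\Diamond_\alpha\|\phi\|$, boxes are dual, and the connectives are Boolean.

The name comes from the fact that $\{X: w\notin\Diamond_a(W\setminus X)\}$ is a filter for each $w$. Relations $R_a$ on $W$ give rise to two special kinds of filter model.

- In a **Kripke model**, $w\in\Diamond_aX$ iff $w$ has an $R_a$-successor in $X$. Then $\langle P\rangle\phi$ says that some trace of $P$ leads to $\phi$.
- In an **$\infty$-model**, $w\in\Diamond_aX$ iff $w$ has infinitely many $R_a$-successors in $X$. Without fixed points, this modality is studied in [3].

In every filter model, a conjunctive formula is equivalent to the conjunction of its components, and dually.

**Lemma 7.** *The following hold in every filter model.*

1. *Each $\Diamond_\alpha$ is additive.*
2. *Let $G$ map formulas to sets of worlds. Suppose that $G(\langle a\rangle\phi)\supseteq\Diamond_aG(\phi)$, that $G(\langle t?\rangle\phi)\supseteq\|t\|\cap G(\phi)$, and that $G(\chi)\supseteq G(\chi')$ for every other diamond $\chi$ and component $\chi'$ of $\chi$. Then $G(\langle\alpha\rangle\phi)\supseteq\Diamond_\alpha G(\phi)$ for all $\alpha$ and $\phi$.*

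*Proof.* Both parts are by induction on $\alpha$, treating labels first. Only the fixed points need an argument.

For (1), least solutions are monotone in $X$. The family of empty sets is a solution for $\varnothing$, and the union of solutions for $X$ and $X'$ is a solution for $X\cup X'$. The same applies to $\alpha^*$.

For (2), the family $Y_P=G(\langle P\rangle\phi)$ is a solution for $G(\phi)$. The set $Y=G(\langle\alpha^*\rangle\phi)$ includes $G(\phi)$ and $G(\langle\alpha\rangle\langle\alpha^*\rangle\phi)$, and the latter includes $\Diamond_\alpha Y$. ∎

### 3.2 Soundness

We use ordinal ranks in the manner of [15].

**Lemma 8.** *In every filter model there are ordinals $\mathrm{rk}(w,\phi)$, defined whenever $\phi$ is false at $w$, with the following properties.*

1. *At each world, both disjuncts of a false disjunction have no greater rank. A false conjunction has a false conjunct of no greater rank. A false compound box has a false component of smaller rank.*
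2. *If the sequent $\langle\alpha\rangle\Delta,[\alpha]\phi$ is false at $w$, then $\Delta,\phi$ is false at some $v$ with $\mathrm{rk}(v,\phi)<\mathrm{rk}(w,[\alpha]\phi)$.*

*Proof.* Define $F_\xi(\phi)\subseteq\|\overline\phi\|$ by recursion on $\xi$ and then on $\phi$, writing $F_{<\xi}=\bigcup_{\zeta<\xi}F_\zeta$. For literals, constants and diamonds, let $F_\xi(\phi)=\|\overline\phi\|$. Otherwise let
$$F_\xi(\phi\lor\psi)=F_\xi(\phi)\cap F_\xi(\psi),\qquad F_\xi(\phi\land\psi)=F_\xi(\phi)\cup F_\xi(\psi),$$
$$F_\xi([a]\phi)=\Diamond_aF_{<\xi}(\phi),\qquad F_\xi(\chi)=\textstyle\bigcup_iF_{<\xi}(\chi_i)\quad\text{for a compound box }\chi .$$
These sets grow with $\xi$, so there is a $\kappa$ with $F_\kappa=F_{<\kappa}$ on all formulas. Lemma 7(2) applies to $G(\phi)=F_\kappa(\overline\phi)$, and induction on $\phi$ then gives $F_\kappa(\phi)=\|\overline\phi\|$. Let $\mathrm{rk}(w,\phi)$ be the least $\xi$ with $w\in F_\xi(\phi)$. Property (1) is immediate.

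For (2), we first show by induction on $\xi$ that
$$F_\xi([\alpha]\phi)\subseteq\Diamond_\alpha X,\qquad\text{where }X=F_{<\xi}(\phi).$$
For actions this is the definition. Otherwise each component has the form $\phi$, $\overline t\lor\phi$, $[\beta]\phi$ or $[\beta][\gamma]\phi$. For $\zeta<\xi$, its set $F_\zeta$ is included in $X$, $\|t\|\cap X$, $\Diamond_\beta X$ or $\Diamond_\beta\Diamond_\gamma X$ respectively. In each case this is included in $\Diamond_\alpha X$.

Now take $\xi=\mathrm{rk}(w,[\alpha]\phi)$, so that $w\in\Diamond_\alpha X$. Since $\Delta$ is finite, additivity gives $w\notin\Diamond_\alpha\bigcup_{\psi\in\Delta}\|\psi\|$. By monotonicity, some $v\in X$ lies outside this union. ∎

**Theorem 9.** *If $\vdash\Gamma$, then $\Gamma$ is valid in all filter models.*

*Proof.* Suppose that $\Gamma$ is false at some world. We climb the proof, keeping a world at which the current sequent is false. At a cut we choose a false premise. At a conjunctive rule we choose the premise given by Lemma 8(1). At $\mathsf K_\alpha$ we change world by Lemma 8(2).

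Rules without premises have valid conclusions, so this gives an infinite branch. By Lemma 4, a tail of its progressing thread contains no diamond. Along that tail, ranks never increase and they decrease at every box step. This is impossible. ∎

**Example 10.** Formula (1) is unprovable. Let $W=\mathbb N\cup\{r\}$, with $p$ false only at $0$. Let $\Diamond_bX=\{n+1:n\in X\cap\mathbb N\}$. Let $\Diamond_aX$ be $\{r\}$ if $X$ is infinite, and empty otherwise. Then $\Diamond_{b^*}\{0\}=\mathbb N$, so $[a][b^*]p$ is false at $r$.

For a process $R$ reachable from $A$, put $Y_R=\mathbb N$ if $R$ still contains $A$. Otherwise put $Y_R=\{0,\dots,k\}$, where $k$ is the number of components $b.\mathbf 0$ of $R$. With $Y_R=W$ for all other processes, this is a solution for $\{0\}$. Hence $[A]p$ is true at $r$.

The example is not sensitive to our conventions. It still works if only parallel compositions of $\mathbf 0$ may terminate. Moreover, $A$ occurs in (1) only in a diamond. So (1) remains Kripke valid if processes denote arbitrary solutions of their equations, as the wording of [1] permits.

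### 3.3 Tame Derivations and Proof Search

We prove completeness for a restricted class of proofs. The restriction will also give the upper bound of Section 5.

**Definition 11.** The **chase** of a formula $\chi$ in a sequent is the following open derivation, in which all formulas are kept.

- If $\chi$ is not a compound box, stop, with **outcome** $\chi$.
- If $\chi=[t?]\phi$, apply the rules for $\chi$ and for $\overline t\lor\phi$, and chase $\phi$.
- Otherwise apply the rule for $\chi$, and chase $\chi_i$ in the $i$-th premise.

Every infinite branch of a chase has a progressing thread. The marks in the next definition play the role of the focus in [10].

**Definition 12.** A cut-free open derivation that uses $\mathsf K$ only for actions is **tame** if the following hold.

- **(T1)** One formula can be marked in each sequent at or below the conclusion of a $\mathsf K$ rule, so that consecutive marks are related by steps and the mark in the conclusion of each $\mathsf K$ rule is its box.
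- **(T2)** The rule instances can be partitioned into **pieces**, each a finite open derivation or a chase. For each node, there is a bound on the number of pieces met by a $\mathsf K$-free upward path from that node.

For a set $\mathcal X$ of sequents, let $\Phi(\mathcal X)$ be the set of conclusions of tame derivations whose open leaves are all in $\mathcal X$. Let $\mathcal I$ be the least fixed point of $\Phi$.

**Lemma 13.** *The set $\mathcal I$ is closed under $\mathsf{ax}$, $\mathsf w$ and $\mathsf K_a$. All its members have cut-free proofs.*

*Proof.* A single instance of one of these rules is tame.

Consider an infinite branch of a tame derivation. If it meets infinitely many $\mathsf K$ rules, the marks form a progressing thread. Otherwise it eventually stays in one piece, which must be a chase. Hence the set of sequents with cut-free proofs is closed under $\Phi$. ∎

Let $H$ be a possibly infinite set of formulas, and let $\chi,\chi'\in H$ with $\chi$ a compound box. We write $\chi\rhd_H\chi'$ in two cases: when $\chi=[t?]\chi'$ and $\overline t\in H$, and when the program of $\chi$ is not a test and $\chi'$ is a component of $\chi$. We call $H$ **saturated** if the following hold.

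- **(S1)** $H$ contains all components of its disjunctive formulas.
- **(S2)** $\top\notin H$, and $H$ contains a conjunct of each of its conjunctions.
- **(S3)** From each compound box in $H$, a finite $\rhd_H$-path leads to a formula that is not a compound box.

For $\chi\in\Gamma$, the **search tree** $\mathcal S(\Gamma,\chi)$ is built as follows, keeping all formulas. First chase $\chi$. Call a compound formula of the current sequent *pending* if it has not been treated on the current branch, and it is either not a box or a subformula of a member of $\Gamma$. Repeatedly treat an oldest pending formula: chase it if it is a box, and apply its rule otherwise.

The nodes reached at the end of the first chase or of a treatment are the **stages**. A **run** is a maximal branch that is not closed by a rule without premises and does not stay forever in one chase. Its **limit** is the union of its sequents. Every finite subset of the limit is included in a stage of the run.

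**Lemma 14.** *In $\mathcal S(\Gamma,\chi)$ the following hold.*

1. *The limit of each run is saturated.*
2. *Let $Z$ be a set of stages that meets every run. Stopping each branch at its first node in $Z$ gives a tame derivation whose open leaves are in $Z$.*

*Proof.* Let $\mathrm{Sub}$ be the finite set of subformulas of members of $\Gamma$.

(1) On a run, every pending formula is eventually treated. This gives (S1) and (S2). By induction along the run, each formula on it is of one of three kinds, where $k\ge0$ and $\theta\in\mathrm{Sub}$:

- a modality-free formula;
- $\psi$ or $t\land\psi$, with $\psi=\langle\alpha_1\rangle\cdots\langle\alpha_k\rangle\theta$;
- $\psi$ or $\overline t\lor\psi$, with $\psi=[\alpha_1]\cdots[\alpha_k]\theta$ visited by a chase on the run.

So each compound box in the limit either belongs to $\mathrm{Sub}$ and is chased, or is visited by another chase. The run leaves that chase, which gives (S3).

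(2) A branch contains at most $|\mathrm{Sub}|+1$ chases. Take as pieces the chases and the connected components of the remaining rule instances. A path then meets at most $2|\mathrm{Sub}|+3$ pieces.

If a piece of the second kind were infinite, König's lemma would give a run that avoids $Z$. An open leaf outside $Z$ would also end such a run. Condition (T1) is vacuous. ∎

### 3.4 Completeness

A **world** of the canonical model is a saturated set with no finite subset in $\mathcal I$. Its members are meant to be false. Let $\|p\|=\{H:p\notin H\}$, and let
$$H\in\Diamond_aX\quad\text{iff}\quad\text{every finite }\Delta\text{ with }\langle a\rangle\Delta\subseteq H\text{ is included in some }H'\in X .$$
This map is additive, because the sets $\Delta$ in question include $\varnothing$ and are closed under union.

**Lemma 15.** *Every nonempty sequent $\Gamma\notin\mathcal I$ is included in a world. Every formula in a world $H$ is false at $H$.*

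*Proof.* Take a search tree for $\Gamma$. If the stages in $\mathcal I$ met every run, Lemma 14 would give $\Gamma\in\Phi(\mathcal I)=\mathcal I$. So some run avoids them. Its limit is a world, since $\mathcal I$ is closed under weakening.

We prove the second statement by induction on the formula. Literals use closure under $\mathsf{ax}$, and connectives use (S1) and (S2). This settles all modality-free formulas.

*Diamonds.* Put $G(\phi)=\{H:\phi\notin H\}$. The hypotheses of Lemma 7(2) follow from the definition of $\Diamond_a$, from (S1) and (S2), and from the modality-free case. By induction $\|\phi\|\subseteq G(\phi)$, and so $\|\langle\alpha\rangle\phi\|\subseteq G(\langle\alpha\rangle\phi)$.

*Boxes.* Fix a formula $\theta$ that is not a box and for which the statement holds. We prove the statement for all members of
$$\mathcal B=\{[\alpha_1]\cdots[\alpha_k]\theta: k\ge0\}.$$
Call a pair $(\Gamma,\chi)$ with $\chi\in\Gamma\cap\mathcal B$ **forced** if $\chi$ is true at every world that includes $\Gamma$. We use the following observation.

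> $(\dagger)$ Let $\chi\in H\cap\mathcal B$ be true at $H$, and let a $\rhd_H$-path, possibly empty, lead from $\chi$ to a formula $\chi'$ that is not a compound box. Then $\chi'=[a]\chi''$, and there is a finite $\Delta$ with $\langle a\rangle\Delta\subseteq H$ such that $(\Delta\cup\{\chi''\},\chi'')$ is forced.

Indeed, $\rhd_H$ preserves membership in $\mathcal B$. It also preserves truth at $H$, because $\overline t\in H$ makes $t$ true. Thus $\chi'$ is a member of $H$ that is true at $H$, so $\chi'\ne\theta$. Hence $\chi'=[a]\chi''$ with $\chi''\in\mathcal B$, and the definition of $\Diamond_a$ provides $\Delta$.

We claim that *if $(\Gamma,\chi)$ is forced, then $\Gamma\in\mathcal I$.* In $\mathcal S(\Gamma,\chi)$, let $Z$ consist of the stages $\Sigma$ such that

- (i) $\Sigma\in\mathcal I$, or
- (ii) the first chase below $\Sigma$ had an outcome $[a]\chi''$, and $\langle a\rangle\Delta\subseteq\Sigma$ for some $\Delta$ such that $(\Delta\cup\{\chi''\},\chi'')$ is forced.

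Suppose that a run has no stage of type (i). Its limit is then a world including $\Gamma$, so $\chi$ is true there. By $(\dagger)$, applied to the path taken by the first chase, the run has a stage of type (ii). Thus $Z$ meets every run.

Stop the search tree at $Z$. At each open leaf outside $\mathcal I$, weaken to $\langle a\rangle\Delta,[a]\chi''$, apply $\mathsf K_a$, and repeat the construction with the new forced pair. The result is an open derivation whose open leaves are in $\mathcal I$.

This derivation satisfies (T2) by Lemma 14, with each block of weakenings and its $\mathsf K$ rule as one more piece. For (T1), let the mark follow $\chi$ through the first chase, and then stay on the outcome until the next $\mathsf K$ rule. Hence $\Gamma\in\Phi(\mathcal I)=\mathcal I$, which proves the claim.

Finally, suppose that some $\chi\in H\cap\mathcal B$ is true at $H$. By (S3), $(\dagger)$ and the claim, $H$ includes a sequent $\langle a\rangle\Delta,[a]\chi''$ with $\Delta\cup\{\chi''\}\in\mathcal I$. By closure under $\mathsf K_a$, that sequent is in $\mathcal I$. This contradicts the definition of a world. ∎

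**Theorem 16.** *For every finitely branching operational semantics and every sequent $\Gamma$, the following are equivalent.*

1. *$\Gamma\in\mathcal I$.*
2. *$\Gamma$ has a cut-free proof.*
3. *$\vdash\Gamma$.*
4. *$\Gamma$ is valid in all filter models.*
5. *$\Gamma$ is valid in all countable $\infty$-models.*

*Proof.* Items (1) to (4) are equivalent by Lemma 13, Theorem 9 and Lemma 15. Clearly (4) implies (5).

Suppose that $\Gamma$ is false at a world $w_0$ of a filter model. Enumerate all formulas as $\phi_0,\phi_1,\dots$ Whenever $j\le n$ and $[a]\phi_j$ is false at $w$, use Lemma 8(2) to choose a world $v=v(w,a,j,n)$ such that:

- $\phi_j$ is false at $v$, with $\mathrm{rk}(v,\phi_j)<\mathrm{rk}(w,[a]\phi_j)$;
- $\phi_k$ is false at $v$ for each $k\le n$ such that $\langle a\rangle\phi_k$ is false at $w$.

Build an $\infty$-model on pairs $(w,m)$, with atoms interpreted as at $w$. The $a$-successors of $(w,m)$ are the pairs $(v(w,a,j,n),n)$. Keep only the countable part reachable from $(w_0,0)$.

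We show by induction on $\phi$ that if $\phi$ is false at $w$, then it is false at $(w,m)$. Literals and connectives are immediate.

For diamonds, apply Lemma 7(2) in the new model to $G(\phi)=\{(w,m):w\in\|\phi\|\}$. The hypothesis for actions holds: if $\langle a\rangle\phi_k$ is false at $w$, only the finitely many successors with $n<k$ can lie in $G(\phi_k)$.

For the boxes in a class $\mathcal B$ as above, use a subsidiary induction on rank. Compound boxes follow from Lemma 8(1). If $[a]\phi_j$ is false at $w$, then $\phi_j$ is false at the infinitely many successors $(v(w,a,j,n),n)$ with $n\ge j$. ∎

## 4 Recovering Kripke completeness

A process is **locally finite** if every process reachable from it can reach only finitely many processes by transitions labelled with $\epsilon$ or tests. This is a variant of *finite invisible nondeterminism* [11].

**Theorem 17.** *Suppose that every process occurring in the program of a diamond in $\Gamma$ is locally finite. Then $\vdash\Gamma$ iff $\Gamma$ is valid in all Kripke models.*

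*Proof.* Soundness is Theorem 9. For completeness, let $\mathcal F$ be the set of formulas that satisfy the hypothesis. It is closed under components and subformulas.

We first show that runs starting from a subset of $\mathcal F$ have finite limits. Let $\alpha$ contain only locally finite processes. For each $\phi$ there is a finite set $E(\alpha,\phi)$ that contains $\langle\alpha\rangle\phi$ and whose members have all their components in $E(\alpha,\phi)\cup\{\phi\}$. This is the usual Fischer–Ladner induction. The case of a process is local finiteness, and the main other cases are
$$E(\alpha;\beta,\phi)=\{\langle\alpha;\beta\rangle\phi\}\cup E(\alpha,\langle\beta\rangle\phi)\cup E(\beta,\phi),$$
$$E(\alpha^*,\phi)=\{\langle\alpha^*\rangle\phi,\ \langle\alpha;\alpha^*\rangle\phi\}\cup E(\alpha,\langle\alpha^*\rangle\phi).$$
So a member of $\mathcal F$ generates only finitely many formulas when we repeatedly take components of formulas other than boxes. A run also contains finitely many chases, each adding finitely many formulas. Its limit is therefore finite.

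We can now repeat the proof of Lemma 15, allowing only finite subsets of $\mathcal F$ as worlds and as sequents. In the resulting countable model, $\Diamond_a$ is the Kripke diamond of the relation
$$H\mathrel{R_a}H'\quad\text{iff}\quad\{\phi:\langle a\rangle\phi\in H\}\subseteq H'.\qquad∎$$

**Example 18.** The choreographies of [1] are locally finite: calls are labelled by actions, and each transition labelled by a test makes the term smaller. By König's lemma, CCS processes that cannot reach an infinite sequence of $\tau$-transitions are locally finite too. In both cases the calculus is Kripke complete.

For arbitrary CCS processes, we let a proof postpone silent transitions until an action has been crossed. Following the idea of derivatives [4], close the set of processes under an operator $R/a$ with transitions
$$R/a\xrightarrow{\epsilon}R'/a\ \text{ if }R\xrightarrow{\epsilon}R'\neq\epsilon,\qquad\quad R/a\xrightarrow{\epsilon}R'\ \text{ if }R\xrightarrow{a}R' .$$
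This semantics is still computable and finitely branching. A word $u$ is a trace of $R/a$ iff $au$ is a trace of $R$. We add the following rule, with a step between its two displayed diamonds:
$$\frac{\Gamma,\langle a\rangle\langle R/a\rangle\phi}{\Gamma,\langle R\rangle\phi}\ \partial .$$

**Theorem 19.** *Over CCS with derivatives, a sequent is Kripke valid iff it is provable in the calculus extended with $\partial$. Cuts are not needed.*

*Proof.* In a Kripke model, the premise of $\partial$ is false wherever its conclusion is. The new step starts from a diamond, and Lemma 4 still holds. So the proof of Theorem 9 gives soundness.

For completeness, introduce an auxiliary copy $R^\circ$ of each process $R$. Give it a transition $R^\circ\xrightarrow{a}(R/a)^\circ$ for each of the finitely many actions $a$ that begin a trace of $R$. Add $R^\circ\xrightarrow{\epsilon}\epsilon$ if the empty word is a trace of $R$. Then $R^\circ$ is locally finite and has the same traces as $R$.

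In a Kripke-valid sequent, replace each process in the program of a diamond by its copy. By Theorems 17 and 16, the result has a cut-free proof. No copy occurs in the program of a box in this proof.

Now erase the superscripts. Only the rule for $\langle R^\circ\rangle\phi$ needs attention. Its components $\langle a\rangle\langle R/a\rangle\phi$ are produced by $\partial$, keeping $\langle R\rangle\phi$. Its component $\langle\epsilon\rangle\langle\epsilon\rangle\phi$, if present, is produced by unfolding $\langle R\rangle\phi$ along a silent path to $\epsilon$. Surplus formulas are removed by weakening. These replacements are finite and preserve the context, so progressing threads are preserved. ∎

This argument also shows that countable Kripke countermodels suffice. Hence Kripke validity over CCS is $\Pi^1_1$.

## 5 Provability meets CCS

We return to the calculus without $\partial$, over CCS as in Example 2. Simulations refer to the usual transitions of CCS. In decision problems, the process definitions are part of the input.

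### 5.1 Trace inclusion via finite sets of processes

For a set $S$ of processes, let $S^\tau$ be the set of processes reachable from $S$ by zero or more $\tau$-transitions. Let $S^a$ be the set reachable by a sequence in $\tau^*a\tau^*$.

**Definition 20** (Lynch and Vaandrager [11]). An **image-set-finite forward-backward simulation** is a relation $\mathcal R$ between processes and nonempty finite sets of processes with the following property. If $P\mathrel{\mathcal R}S$ and $P\xrightarrow{\lambda}P'$, then $P'\mathrel{\mathcal R}S'$ for some $S'\subseteq S^\lambda$. We write $P\sqsubseteq Q$ if some such relation contains $(P,\{Q\})$.

Allowing only singletons gives weak simulation, and allowing arbitrary nonempty sets gives trace inclusion.

**Theorem 21.** *For CCS processes, $\vdash[Q]p\Rightarrow[P]p$ iff $P\sqsubseteq Q$. In that case $\vdash[Q]\phi\Rightarrow[P]\phi$ for every $\phi$.*

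*Proof.* Let $\mathcal R$ witness $P\sqsubseteq Q$, and let $X$ be a set of worlds in a filter model. Put
$$Y_R=\bigcap_{S\,:\,R\,\mathcal R\,S}\ \bigcup_{U\in S}\Diamond_UX .$$
Each $Y_R$ includes $X$, because the sets $S$ are nonempty. If $R\mathrel{\mathcal R}S$ and $R\xrightarrow{\lambda}R'$, choose $S'$ as in Definition 20. Since $S'$ is finite,
$$\Diamond_\lambda Y_{R'}\subseteq\bigcup_{U'\in S'}\Diamond_\lambda\Diamond_{U'}X\subseteq\bigcup_{U\in S}\Diamond_UX .$$
So $(Y_R)$ is a solution for $X$, and $\Diamond_PX\subseteq Y_P\subseteq\Diamond_QX$. Theorem 16 gives the required proofs.

Conversely, take as worlds all finite sets of processes, with $p$ false only at $\varnothing$. Put
$$S\in\Diamond_aX\quad\text{iff}\quad\text{every finite subset of }S^a\text{ is included in some }S'\in X\text{ with }S'\subseteq S^a. \tag{2}$$
This map is additive, since the finite subsets of $S^a$ are directed.

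The family $Y_R=\{S:R\notin S^\tau\}$ is a solution for $\{\varnothing\}$. Termination and silent transitions are immediate. If $R\in S^\tau$ and $R\xrightarrow aR'$, then $\{R'\}\subseteq S^a$ has no superset in $Y_{R'}$, so $S\notin\Diamond_aY_{R'}$. It follows that $[Q]p$ is true at $\{Q\}$. By soundness, so is $[P]p$.

Let $R\mathrel{\mathcal R}S$ mean that $[R]p$ is true at $S$. Then $S$ satisfies $p$, so it is nonempty. A silent transition of $R$ is matched by $S$ itself. If $R\xrightarrow aR'$, then $S$ satisfies $[a][R']p$, and by (2) some finite $S'\subseteq S^a$ satisfies $[R']p$. Thus $\mathcal R$ witnesses $P\sqsubseteq Q$. ∎

Our lower bounds use a standard form of the universality of CCS; compare [2].

**Lemma 22.** *For every recursively enumerable transition system on $\mathbb N$ with labels among $a,b,c$, there are finitely many guarded definitions and a computable map $x\mapsto Q_x$ such that $x$ and $Q_x$ weakly simulate each other.*

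*Proof.* Take a nondeterministic counter machine that works as follows from its initial configuration for $x$. It silently guesses a label $e$ and a state $y$, and runs a semi-decision procedure for $x\xrightarrow ey$. On success it emits $e$, and silently resets to its initial configuration for $y$.

The initial configuration for $x$ weakly simulates $x$. Conversely, $x$ weakly simulates the configurations before the emission, and $y$ those of the reset.

A counter with actions $z$ (zero), $i$ (increment) and $d$ (decrement) is weakly bisimilar to the process $U_0$ defined by the following equations [7, 16]:
$$U_0\stackrel{\mathsf{def}}=z.U_0+i.((U_1\mid u.U_0)\backslash u),$$
$$U_1\stackrel{\mathsf{def}}=d.\overline u.\mathbf 0+i.((U_2\mid v.U_1)\backslash v),\qquad U_2\stackrel{\mathsf{def}}=d.\overline v.\mathbf 0+i.((U_1\mid u.U_2)\backslash u).$$
Use one copy per counter, with fresh actions. Define each control location by a term $\overline i.\ell$, $\ \overline z.\ell+\overline d.\ell'$, $\ \tau.\ell+\tau.\ell'$ or $e.\ell$.

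Let $Q_x$ be the parallel composition of the counters and the initial location prefixed by $x$ increments, with all counter actions restricted. Parallel composition and restriction preserve weak bisimilarity, so $Q_x$ is weakly bisimilar to the initial configuration for $x$. ∎

**Corollary 23.** *For CCS processes, provability of $[Q]p\Rightarrow[P]p$ is $\Sigma^1_1$-complete. Hardness holds even for trace equivalent $P$ and $Q$.*

*Proof.* Definition 20 is a $\Sigma^1_1$ condition.

For hardness, take uniformly computable trees $T_n$ on $\mathbb N$ for which having an infinite branch is $\Sigma^1_1$-complete. By adding finite branches at the root, assume that each has nodes of every length. Label their edges by $a$, and let $Q_n$ be the process that Lemma 22 gives for the root of $T_n$. It is trace equivalent to $P\stackrel{\mathsf{def}}=a.P$.

If $T_n$ has an infinite branch, then $Q_n$ weakly simulates $P$, so $P\sqsubseteq Q_n$. Conversely, $P\sqsubseteq Q_n$ gives nonempty finite sets with $S_0=\{Q_n\}$ and $S_{k+1}\subseteq S_k^a$. By König's lemma, $Q_n$ has an execution with infinitely many $a$'s. The root of $T_n$ weakly simulates $Q_n$, so $T_n$ has an infinite branch. ∎

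By contrast, trace inclusion itself is a $\Pi^0_2$ property.

### 5.2 The complexity of provability

An operator $\Theta$ on subsets of $\mathbb N$ is $\Sigma^1_1$ if the relation $n\in\Theta(L)$ is $\Sigma^1_1$ in $n$ and $L$. A set is **$\Sigma^1_1$-inductive** if it many-one reduces to the least fixed point of a monotone $\Sigma^1_1$ operator.

This class contains all $\Sigma^1_1$ and all $\Pi^1_1$ sets, and is closed under conjunction, disjunction and number quantifiers [13]. By a theorem of Solovay, which we do not use, it is the class obtained by applying the game quantifier to $\Sigma^0_2$ [13, §7C].

**Theorem 24.** *Provability in OPDL over CCS is many-one complete for the $\Sigma^1_1$-inductive sets. More precisely:*

1. *For every computable operational semantics, provability is $\Sigma^1_1$-inductive.*
2. *Let $J$ be the least fixed point of a monotone $\Sigma^1_1$ operator. There is a computable sequence of CCS processes $Q_n$ such that every formula*
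$$\Psi_n\ =\ [Q_n]p\Rightarrow\langle(a\oplus b)^*\rangle[a^*][b][c]p$$
*is Kripke valid, has a cut-free $*$-proof if $n\in J$, and has no proof if $n\notin J$.*

*Proof of (1).* An open derivation, together with its marks and pieces, is coded by a function on $\mathbb N$. Local correctness, (T1), (T2) and membership of the open leaves in $\mathcal X$ are arithmetical in this code and $\mathcal X$. So $\Phi$ is a monotone $\Sigma^1_1$ operator. By Theorem 16, its least fixed point is the set of provable sequents.

For CCS, apply this to the disjoint union of the semantics of all finite sets of guarded definitions.

*Proof of (2).* Let $\Theta$ be the operator, with stages $J_\xi=\Theta(J_{<\xi})$.

**The processes.** By Kleene's normal form theorem, there are trees $T_D$ on $\{0,1\}\times\mathbb N$, computable uniformly in a finite set $D\subseteq\mathbb N$, with the following property:

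> $D\subseteq\Theta(L)$ iff $T_D$ has an infinite branch whose first coordinate is the characteristic function of $L$.

For a node $s$, let $L_s$ be the finite set of positions at which the first coordinate of $s$ is $1$. We may assume that each $T_D$ has nodes $s$ of every length with $L_s=\varnothing$. To arrange this, double all second coordinates and add, for each $k$, the constant sequences of value $(0,2k+1)$ and length at most $k$. This creates no infinite branch.

Consider the transition system whose states are $\mathit{stop}$ and the pairs $(D,s)$ with $s\in T_D$. Writing $()$ for the root, its transitions are
$$(D,s)\xrightarrow a(D,s')\ \text{ for each child }s'\text{ of }s,\qquad(D,s)\xrightarrow b(L_s,()),\qquad(\varnothing,s)\xrightarrow c\mathit{stop}.$$
Let $Q_n$ be the process that Lemma 22 gives for $x_n=(\{n\},())$. Write
$$\chi=[a^*][b][c]p,\qquad\delta=\langle(a\oplus b)^*\rangle\chi .$$
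Every word $a^kbc$ is a trace of $Q_n$. In a Kripke model, $[Q_n]p$ therefore implies $\chi$, which implies $\delta$. So $\Psi_n$ is Kripke valid.

**The case $n\in J$.** We use two finite sequences of rules, read upwards.

- The formula $\delta$ unfolds to $\chi,\langle a\rangle\delta,\langle b\rangle\delta$.
- If $Q$ weakly simulates $x$ and $x\xrightarrow ey$, then unfolding and weakening turn $\langle Q\rangle\overline p$ into $\langle e\rangle\langle Q'\rangle\overline p$, for some $Q'$ that weakly simulates $y$.

We prove the following by induction on $\xi$: *if $D\subseteq J_\xi$ is finite and nonempty, and $Q$ weakly simulates $(D,())$, then $\langle Q\rangle\overline p,\delta$ has a cut-free $*$-proof.*

Choose an infinite branch $s_0,s_1,\dots$ of $T_D$ for $L=J_{<\xi}$. Unfolding $\delta$ gives the case $i=0$ of the sequent
$$\langle Q^i\rangle\overline p,\ \langle a\rangle\delta,\ \langle b\rangle\delta,\ \chi,\qquad\text{where }Q^i\text{ weakly simulates }(D,s_i). \tag{3}$$
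Apply the rule for $\chi$. It has two premises.

In one premise, the component of $\chi$ unfolds to $[a]\chi$. Follow the transition $(D,s_i)\xrightarrow a(D,s_{i+1})$, weaken, apply $\mathsf K_a$ and unfold $\delta$. This gives (3) for $i+1$. On the infinite branch obtained by repeating this, $\chi$ is active in every $\mathsf K$ rule along a single thread.

The other premise contains $[b][c]p$. Follow the $b$-transition, weaken and apply $\mathsf K_b$. This gives
$$\langle Q'\rangle\overline p,\ \delta,\ [c]p,\qquad\text{where }Q'\text{ weakly simulates }(L_{s_i},()).$$
If $L_{s_i}$ is nonempty, it is a finite subset of $J_{<\xi}$, hence of some $J_\zeta$ with $\zeta<\xi$. We weaken and use the induction hypothesis. If it is empty, we follow the $c$-transition and apply $\mathsf K_c$ to reach $\langle Q''\rangle\overline p,p$. The transition $Q''\xrightarrow{\epsilon}\epsilon$ then leads to an axiom.

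Taking $D=\{n\}$ gives a cut-free $*$-proof of $\Psi_n$.

**The case $n\notin J$.** We build a filter countermodel. Call a state $(D,s)$ **bad** if $D\not\subseteq J$, and **ripe** if moreover $L_s\not\subseteq J$. Both properties are preserved by $a$-transitions. The $b$-successor of a ripe state is bad, and no bad state has a $c$-transition.

Every infinite $a$-path from a bad state $(D,s)$ reaches a ripe state. Indeed, the path determines a set $L$ with $D\subseteq\Theta(L)$. If $L\subseteq J$, then $D\subseteq\Theta(J)=J$, which is false. So $L$ has an element outside $J$, and this element eventually appears in $L_s$.

We can therefore assign ordinals $h(x)$ to bad states by wellfounded recursion. Put $h(x)=0$ if $x$ is ripe. Otherwise let $h(x)$ be the least positive ordinal greater than $h(y)$ for all $a$-successors $y$ of $x$.

The worlds of the model are the finite sets $S$ of bad states, and $p$ is false only at $\varnothing$. Write $S^e$ for the set of $e$-successors of members of $S$. Let $h(S)$ be the maximum of $h$ on $S$, with $h(\varnothing)=0$. Define $\Diamond_a$ by (2), and put
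$$\Diamond_bX=\{S:h(S)=0\text{ and }S^b\in X\},\qquad\Diamond_cX=\{S:\varnothing\in X\}.$$
All other actions get the constantly empty map. These maps are additive.

We show by induction on $h(S)$ that every world $S$ satisfies $\overline\chi=\langle a^*\rangle\langle b\rangle\langle c\rangle\overline p$.

- If $h(S)=0$, then $S^b$ is a world, so $S$ satisfies $\langle b\rangle\langle c\rangle\overline p$.
- If $h(S)>0$, every finite $S'\subseteq S^a$ has $h(S')<h(S)$ and so satisfies $\overline\chi$. By (2), $S$ satisfies $\langle a\rangle\overline\chi$.

Hence $\|\chi\|=\varnothing$, and $\|\delta\|=\varnothing$ by additivity.

It remains to make $[Q_n]p$ true somewhere. For each process $R$, put
$$Y_R=\{S:\text{no member of }S\text{ weakly simulates }R\}.$$
We check that this is a solution for $\{\varnothing\}$. Clearly $\varnothing\in Y_R$. Suppose that $x\in S$ weakly simulates $R$ and that $R\xrightarrow\lambda R'$ is a transition of CCS. Since $x$ is bad, $\lambda$ is $\tau$, $a$ or $b$. We must show that $S\notin\Diamond_\lambda Y_{R'}$.

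- If $\lambda=\tau$, then $x$ weakly simulates $R'$, since $x$ has no silent transitions.
- If $\lambda=a$, some $y\in S^a$ weakly simulates $R'$. Then $\{y\}$ has no superset in $Y_{R'}$.
- If $\lambda=b$, some member of $S^b$ weakly simulates $R'$, so $S^b\notin Y_{R'}$.

Since $n\notin J$, the set $\{x_n\}$ is a world. It lies outside $Y_{Q_n}$, so it satisfies $[Q_n]p$ and falsifies $\Psi_n$. By Theorem 9, $\Psi_n$ has no proof. ∎

**Corollary 25.** *Take any class of proofs over CCS that contains the cut-free $*$-proofs. The set of formulas it proves is not Turing reducible to any $\Pi^1_1$ set. In particular, it is not decidable with an oracle for Kripke validity, and it differs from the set of theorems of the Hilbert system of [1].*

*Proof.* By Theorem 24(2), this set is hard for the $\Sigma^1_1$-inductive sets. That class contains a $\Pi^1_1$-complete set and its complement. By the closure properties above, it also contains the Turing jump of that set. Finally, Kripke validity is $\Pi^1_1$, and the theorems of the Hilbert system are recursively enumerable. ∎

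## 6 Conclusion

A sequent carries only finitely many diamonds across an action. We have shown that this is the only limitation of the OPDL calculus: it proves exactly what follows when diamonds preserve finite unions and recursion is a least fixed point. For locally finite processes the limitation has no effect. For CCS it turns trace inclusion into a simulation preorder, and makes provability strictly harder than Kripke validity. Adding the rule $\partial$ enlarges the set of theorems while lowering its complexity to $\Pi^1_1$.

Several questions remain. For $*$-proofs we have only the lower bound of Theorem 24, with neither a matching upper bound nor a complete semantics. We have not treated tests that contain modalities. Finally, incompleteness already appears in CCS without restriction or synchronisation (Example 10), whereas our lower bounds use both. The complexity of provability in that fragment is open.
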